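# The Price of Guarding Multiple Secrets: A Near-Optimal Reduction to Single-Secret Summary Statistic Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A shared dataset often has several confidential summary statistics. Mechanisms that hide one statistic are known in many settings, but joint protection has been analyzed only for special distributions and priors. We show that secrets which can be hidden separately can always be hidden together, and we determine the worst-case cost.

Suppose each of $d$ secrets has its own mechanism with distortion at most $\Delta$, and the guessing probabilities sum to $T$. For every prior, distortion metric and choice of secrets, one mechanism keeps the probability of guessing *any* secret at most $(1+\alpha)T$, with distortion
$$\tilde O\!\left(\frac{d^{3/2}}{\alpha\sqrt T}\right)\Delta .$$
Continuous secrets require an arbitrarily small reduction of the tolerance ranges. Once $\alpha$ is below an inverse polylogarithm, we prove a lower bound that matches in all three parameters up to logarithmic factors, even for histogram entries under total variation distance. Thus the costs of hiding secrets can be polynomially superadditive. For Wasserstein-2 distortion, we give an explicit resampling mechanism whose cost is nearly linear in $d$.

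## 1 Introduction

A company that shares data may need to conceal aggregate quantities, such as an average transaction size or the share of a market segment. Summary statistic privacy [2] measures this risk by the probability that an attacker guesses the quantity to within a tolerance. Wang, Wei, Ghassemi, Kreačić and Potluru [1] extended the framework to $d$ secrets. Their strictest metric, *union privacy*, counts an attack as successful if any one guess is right.

That work asks how the number of secrets affects the privacy-distortion tradeoff. Its mechanisms are analyzed for Gaussian data with uniform priors. With diagonal covariance and independent priors, each secret is quantized separately, and the distortions add in squares. Mechanisms for other settings are left as future work.

In general the secrets are dependent, and single-secret mechanisms do not combine in an obvious way. Publishing all their outputs fails, because each may reveal what the others hide. Applying them in sequence also fails, because the second mechanism then hides a statistic of the intermediate distribution and not of the original. This leads to the question we study.

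> *If each of $d$ secrets can be hidden with distortion $\Delta$, how much distortion is needed to hide all of them?*

We ask for a union privacy risk close to the sum $T$ of the individual risks. We call the required distortion, divided by $\Delta$, the *price* of multiple secrets. The diagonal Gaussian construction of [1] pays $\sqrt d$. The triangle inequality suggests that $d$ should always be enough. We show that the worst-case exponent is $3/2$.

### 1.1 Main contributions

**General Upper Bound (§4).** Union risk $(1+\alpha)T$ is achievable at price $\tilde O(d^{3/2}/(\alpha\sqrt T))$. There is no independence, smoothness or convexity assumption, and no dependence on the dimension of the data. Every collection of single-secret guarantees therefore yields a multi-secret guarantee.

**Matching Lower Bound (§5).** We construct instances with price $\tilde\Omega(d^{3/2}/(\alpha\sqrt T))$ for all $\alpha\le 1/\mathrm{polylog}(d/T)$. Even six secrets can cost a factor $\tilde\Omega(T^{-1/2})$ more to hide together than separately.

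**Mechanism Design under Wasserstein-2 Distortion (§6).** We give a mechanism that only runs the given mechanisms and samples from their posteriors. Under the Wasserstein-2 metric used in [1], its price is $\tilde O(d/(\alpha^{3/2}T))$. We also show that, for some priors, Gaussian data have price $\tilde\Omega(d^{3/4})$.

## 2 Related Work

Table 1 compares our setting with the closest earlier work.

**Summary Statistic Privacy.** Lin, Wang, Sekar and Fanti [2] introduced the single-secret problem, with a lower bound and quantization mechanisms. We use the multi-secret definitions of [1], but none of its theorems. Its lower bounds are expressed through distances between pairs of parameters. They do not compare joint protection with separate protection. To our knowledge, no general bound on the price was known.

**Composition and Multiple Secrets.** Composition theorems for statistic maximal leakage [3] and Pufferfish privacy [4] control the leakage of several releases. Our problem is to build one release that inherits several guarantees. The closest precedent is due to Meehan and Chaudhuri [5]. For Gaussian process priors and a different privacy metric, they merge per-secret noise covariances by semidefinite programming.

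**Stable Solutions of Linear Programs.** Our upper bound makes an attack insensitive to small changes in the release. This is in the spirit of private linear programming [6] and Lipschitz covering algorithms [7], and regularizing to obtain stability is a standard idea. We need a version in Hellinger distance, for perturbations that change every constraint at once.

**Other Techniques.** The mechanism of §6 is a random-scan Gibbs sampler. Gorokhovsky, Matte Bon and Tamuz [8] use a random walk for a related purpose, to escape finitely many cosets in a group. Our displacement bound is the Markov type argument of Ohta [9] for nonnegatively curved spaces. The lower bound encodes a Hadamard transform by sparse constraints, following the clock construction from quantum complexity [10]. Hadamard transforms also underlie the reconstruction attack of Dwork and Yekhanin [11].

*Table 1: Settings in which mechanisms have proved distortion guarantees.*

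| | secrets | data and prior | price |
|---|---|---|---|
| Lin et al. [2] | one | several parametric families | not applicable |
| Wang et al. [1, Alg. 1] | means, standard deviations | diagonal Gaussian, independent uniform priors | at most $\sqrt d$ |
| §4, §5 | arbitrary | arbitrary, any metric | $\tilde\Theta(d^{3/2}/(\alpha\sqrt T))$ for small $\alpha$ |
| §6 | arbitrary | arbitrary, Wasserstein-2 | $\tilde O(d/(\alpha^{3/2}T))$ |

## 3 Problem Formulation

**Notation.** Logarithms are natural, $[d]=\{1,\dots,d\}$, and $x_+=\max(x,0)$. The letters $c,C$ denote positive absolute constants. Square roots and logarithms of vectors are taken entrywise.

**Original Data and Secrets.** The data distribution $\omega_\theta$ has a parameter $\theta\in\Theta$ drawn from a prior $\pi$. A metric $\mathfrak D$ on distributions induces the metric $\rho(\theta,\theta')=\mathfrak D(\omega_\theta\|\omega_{\theta'})$. We assume only that $(\Theta,\rho)$ is a Borel subset of a complete separable metric space. The secrets are Borel functions $g_1,\dots,g_d:\Theta\to\mathbb R$, with tolerances $\epsilon_i>0$.

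**Data Release Mechanism and Threat Model.** A mechanism $\mathcal M$ is a Markov kernel from $\Theta$ to $\Theta$. The attacker knows $\pi$ and $\mathcal M$, sees $\theta'\sim\mathcal M(\theta)$, and outputs possibly randomized guesses $\hat g_i(\theta')$.

### 3.1 Metrics

**Privacy Metrics.** The single-secret risk [2] and the union risk [1] are
$$\Pi_i(\mathcal M)=\sup_{\hat g_i}\mathbb P\big(|\hat g_i(\theta')-g_i(\theta)|\le\epsilon_i\big),\qquad 
\Pi^{\rm union}_{\epsilon}(\mathcal M)=\sup_{\hat g}\mathbb P\big(\exists i:\ |\hat g_i(\theta')-g_i(\theta)|\le\epsilon_i\big).$$
A secret is *separated* if, outside a $\pi$-null set, its distinct values differ by more than $2\epsilon_i$. For such a secret, all tolerances in $[0,\epsilon_i]$ give the same risks.

**Distortion Metric.** The distortion $\Delta_{\mathcal M}$ is the least $R$ such that, for every $\theta$, we have $\rho(\theta,\theta')\le R$ almost surely. It is enough to define a mechanism for $\pi$-almost every $\theta$, since it can release the remaining parameters unchanged.

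**Objective.** We are given mechanisms $\mathcal M_1,\dots,\mathcal M_d$ with
$$\Delta_{\mathcal M_i}\le\Delta_i,\qquad \Pi_i(\mathcal M_i)\le T_i,\qquad T:=\sum_iT_i\in(0,1].\tag{1}$$
Nothing is assumed about what $\mathcal M_i$ reveals of the other secrets. Given $\alpha\in(0,1]$, we seek one mechanism with small distortion and union risk at most $(1+\alpha)T$.

## 4 General Upper Bound on Privacy-Distortion Tradeoffs

**Theorem 4.1 (Separate protection implies joint protection).** *Assume (1). Let $\alpha\in(0,1]$, let $W\ge1$ be an integer, and put $\Lambda=\log\frac{20dW}{\alpha T}$. There is a mechanism $\mathcal M$ with*
$$\Pi^{\rm union}_{(1-1/W)\epsilon}(\mathcal M)\le(1+\alpha)T,\qquad 
\Delta_{\mathcal M}\le C\Lambda^2\,\frac{d}{\alpha\sqrt T}\Big(\sum_{i\in[d]}\Delta_i^2\Big)^{1/2}.$$

(Proof in App. A.3.) With equal $\Delta_i$, this is the price $\tilde O(d^{3/2}/(\alpha\sqrt T))$. For separated secrets one takes $W=1$ and loses nothing in tolerance. For other secrets, the tolerance shrinks by a fraction $1/W$ at a cost polylogarithmic in $W$.

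**Proof Sketch.** Hashing reduces each secret to polynomially many values. Suppose no mechanism of distortion $R$ protects the union. By the minimax theorem, one randomized attack then succeeds against all such mechanisms.

This attack need not break any $\mathcal M_i$. As the release moves, the attack may change which secret it guesses correctly, so that it always misses $g_i$ on the output of $\mathcal M_i$. We therefore replace it by the solution of an entropy-regularized covering program. The new attack is almost as successful, and it is $\tilde O(d/R)$-Lipschitz in Hellinger distance. We can now evaluate its $i$-th guess on the output of $\mathcal M_i$, for every $i$. The square root of the total success probability changes by at most $\tilde O(d/R)(\sum_i\Delta_i^2)^{1/2}$. For large $R$, this contradicts (1).

## 5 Lower Bound on the Price of Multiple Secrets

**Theorem 5.1 (Matching lower bound).** *There is $c>0$ with the following property. Let $d$ be a multiple of $6$, let $0<T_0\le 1/12$ with $d/T_0\ge1/c$, and let $0<\alpha\le c/\log^5(d/T_0)$. There is an instance in which*

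- *$\Theta$ is a cube with the $\ell_1$ metric, and the secrets are $d$ separated coordinates of $\theta$;*
- *(1) holds with $\Delta_1=\dots=\Delta_d=\Delta>0$ and $T\in[T_0/16,T_0]$;*
- *every mechanism $\mathcal M$ with $\Pi^{\rm union}_\epsilon(\mathcal M)\le(1+\alpha)T$ satisfies*
$$\Delta_{\mathcal M}\ \ge\ \frac{c}{\log^{7}(d/T_0)}\cdot\frac{d^{3/2}}{\alpha\sqrt T}\,\Delta .$$

(Proof in App. A.4.) Thus none of the three exponents in Theorem 4.1 can be improved. In particular, no general bound of the form $d^{3/2-\gamma}\,\mathrm{poly}(1/\alpha,1/T)$ holds with $\gamma>0$.

The theorem applies to tabular data. Rescale the cube to $[-1,1]^Q$, and let $\omega_\theta$ have $2Q$ categories with masses $(1\pm\theta_k)/(2Q)$. Total variation distance is then $\|\theta-\theta'\|_1/(2Q)$, and the secrets are histogram entries. Allowing releases outside this family gains at most a factor of $2$, since any release can be replaced by a nearest member of the family.

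**Proof Sketch.** The secrets come in blocks of six. A block encodes a sparse signed row of a matrix $A$, and its overall sign is correlated with the corresponding entry of $Au$, for a Gaussian vector $u$. The data are a Hadamard transform of $Au$. The matrix is designed so that the correlation with any *one* secret is cancelled, to first order, by changing five data entries. The *six* secrets together are correlated with an entry of $Au$, and that entry can be moved only by a change spread over $\tilde\Theta(d/T)$ data entries. This gives a factor of about $\sqrt{d/T}$ in each of the $d/6$ blocks. Switching the correlation on with probability about $\alpha$ gives the remaining factor.

## 6 A Case Study: Wasserstein-2 Distortion

The mechanism of Theorem 4.1 solves a finite game that may be very large. Algorithm 1 is an explicit alternative.

> **Algorithm 1:** Resampling mechanism for $d$ secrets.
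>
> **Input:** $\theta$, mechanisms $\mathcal M_1,\dots,\mathcal M_d$, horizon $t$, radius $R$.
>
> 1. Set $X_0=\theta$ and draw $S$ uniformly from $\{0,\dots,t-1\}$.
> 2. For $s=1,\dots,S$: draw $i$ uniformly from $[d]$, draw $Y\sim\mathcal M_i(X_{s-1})$, and draw $X_s$ from the posterior under $\pi$ given that $\mathcal M_i$ output $Y$.
> 3. Release $X_S$ if $\rho(\theta,X_S)\le R$. Otherwise release $\theta$.

**Theorem 6.1 (Mechanism privacy-distortion tradeoff).** *In the setting of Theorem 4.1, let $\Delta=\max_i\Delta_i$. For some $t\le Cd^2\Lambda/(\alpha^2T)$, Algorithm 1 has distortion at most $R$ and $\Pi^{\rm union}_{(1-1/W)\epsilon}\le(1+\alpha)T$ in each of the following cases:*

1. *$\mathfrak D$ is any metric and $R=2t\Delta$.*
2. *$\mathfrak D$ is the Wasserstein-2 distance over a Euclidean space and*
$$R=10\Delta\sqrt{\frac{t}{\alpha T}}=O\Big(\frac{d\sqrt\Lambda}{\alpha^{3/2}T}\Big)\Delta .$$

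(Proof in App. A.5.) Under Wasserstein-2 distortion, the price is therefore at most nearly linear in $d$ for every distribution family. The rate $\sqrt d$ of [1], however, does not extend to all priors, even for Gaussian data.

**Proposition 6.2.** *For $d,T_0,\alpha$ as in Theorem 5.1, there is a prior on Gaussians with identity covariance, with separated secrets that are affine functions of the mean, for which (1) holds with $T\in[T_0/16,T_0]$ and the Wasserstein-2 price is at least*
$$\frac{c\,d^{3/4}}{\alpha^{1/2}\,T^{1/4}\log^{7/2}(d/T_0)} .$$

(Proof in App. A.6.)

## 7 Conclusion and Future Work

Union privacy reduces to single-secret privacy for every prior, metric and family of secrets. For small $\alpha$, the worst-case price is $d^{3/2}/(\alpha\sqrt T)$ up to logarithmic factors.

Three questions remain open. First, the lower bound needs $\alpha$ below an inverse polylogarithm, so a smaller price may be possible when the risk is allowed to grow by a fixed factor. Second, for Wasserstein-2 distortion we place the exponent of $d$ between $3/4$ and $1$ but do not determine it. Third, both mechanisms use the prior, and we do not know whether the optimal price can be attained efficiently.

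## References

[1] S. Wang, R. Wei, M. Ghassemi, E. Kreačić, V. K. Potluru. Guarding multiple secrets: Enhanced summary statistic privacy for data sharing. arXiv:2405.13804.

[2] Z. Lin, S. Wang, V. Sekar, G. Fanti. Summary statistic privacy in data sharing. arXiv:2303.02014.

[3] S. Wang, Z. Lin, G. Fanti. Statistic maximal leakage. arXiv:2411.18531.

[4] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718.

[5] C. Meehan, K. Chaudhuri. Location trace privacy under conditional priors. arXiv:2102.11955.

[6] J. Hsu, A. Roth, T. Roughgarden, J. Ullman. Privately solving linear programs. arXiv:1402.3631.

[7] S. Kumabe, Y. Yoshida. Lipschitz continuous algorithms for covering problems. arXiv:2307.08213.

[8] E. Gorokhovsky, N. Matte Bon, O. Tamuz. A quantitative Neumann lemma for finitely generated groups. arXiv:2203.11099.

[9] S. Ohta. Markov type of Alexandrov spaces of nonnegative curvature. *Mathematika* 55, 2009.

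[10] A. Kitaev, A. Shen, M. Vyalyi. *Classical and Quantum Computation*. AMS, 2002.

[11] C. Dwork, S. Yekhanin. New efficient attacks on statistical disclosure control mechanisms. CRYPTO 2008.

# Appendix

## A Proofs

Throughout, $\theta\sim\pi$ and $Y_i\sim\mathcal M_i(\theta)$. Other symbols are local to the proof in which they are defined.

### A.1 Reduction to finitely many guesses

**Lemma A.1.** *Assume (1). Let $\eta\in(0,1)$, $k=\lceil Wd^2/\eta^2\rceil$ and $\mathcal A=\{0,\dots,W-1\}\times[k]$. There are Borel maps $\theta\mapsto G_i(\theta)\subseteq\mathcal A$, each taking at most $Wk^2$ values, such that:*

(a) *For all randomized guesses $a_i(Y_i)\in\mathcal A$, we have $\sum_i\mathbb P(a_i(Y_i)\in G_i(\theta))\le T+\eta$.*

(b) *For every mechanism, $\Pi^{\rm union}_{(1-1/W)\epsilon}\le\sup_a\mathbb P(\exists i:\ a_i(\theta')\in G_i(\theta))$.*

*Proof.* Fix $i$. Put $\nu=\lfloor Wg_i(\theta)/(2\epsilon_i)\rfloor$ and $\beta_s=\lfloor(\nu-s)/W\rfloor$ for $0\le s<W$. For a function $h:\mathbb Z\to[k]$ chosen below, let
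$$G_i(\theta)=\{(s,h(\beta_s)):0\le s<W\}.$$
This set is determined by $\nu\bmod W$, $h(\beta_0)$ and $h(\beta_0-1)$, so it takes at most $Wk^2$ values.

A correct guess at tolerance $(1-1/W)\epsilon_i$ confines $\nu$ to $W$ consecutive integers determined by the guess. Write the first of them as $Wb+s$ with $0\le s<W$. Then $\beta_s=b$, so $(s,h(b))\in G_i(\theta)$. This proves (b).

For (a), put $w_{s,b}=\mathbb P(\beta_s=b\mid Y_i)$ and $w^*=\max_{s,b}w_{s,b}$. The event $\beta_s=b$ confines $g_i$ to an interval of length $2\epsilon_i$, so $\mathbb Ew^*\le T_i$. Define
$$X=\sum_s\sum_{b\ne b'}w_{s,b}\,w_{s,b'}\,\mathbf 1[h(b)=h(b')].$$
Given $Y_i$, the guess $(s,j)$ succeeds with probability $z=\sum_{b:h(b)=j}w_{s,b}$. We have $z^2\le w^*z+X$, and hence $z\le w^*+\sqrt X$. If $h$ has independent uniform values, then $\mathbb EX\le W/k$. Some fixed $h$ therefore has $\mathbb E\sqrt X\le\sqrt{W/k}\le\eta/d$. Summing over $i$ proves (a). ∎

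### A.2 A stable covering program

Let $\mathcal Q$ be the set of $d$-tuples of probability vectors on $\mathcal A$, and let $D=d\log|\mathcal A|$. For $e\in[K]$, let $\tau_e\in[0,1]$, and let $L_e$ be a linear form with nonnegative coefficients. Fix an integer $m\ge2$ with $2^m\ge\max(K,D+1)$.

For $\sigma\in(0,\infty)^K$, let $q^\sigma$ be the unique minimizer over $\mathcal Q$ of
$$\langle q,\log q\rangle+\frac1m\sum_e\left(\frac{(\tau_e-L_e(q))_+}{\sigma_e}\right)^m .$$
Call $\sigma$ *admissible* if some $p\in\mathcal Q$ satisfies $L_e(p)\ge\tau_e$ for all $e$ with $\sigma_e<2$.

**Lemma A.2.** *Let $\sigma$ and $\sigma'$ be admissible.*

(a) *$L_e(q^\sigma)\ge\tau_e-2\sigma_e$ for every $e$.*

(b) *If $\max_e|\log(\sigma_e/\sigma'_e)|\le\delta\le\frac12$, then $\|\sqrt{q^\sigma}-\sqrt{q^{\sigma'}}\|_2\le\delta\sqrt{2m(D+1)}$.*

*Proof.* Write $q=q^\sigma$, $u_e=(\tau_e-L_e(q))_+$ and $y_e=\sigma_e^{-m}u_e^{m-1}$. The penalty is continuously differentiable and $x\log x$ has slope $-\infty$ at $0$, so all entries of $q$ are positive. The optimality condition is
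$$\langle\log q,\,p-q\rangle=\sum_ey_e\,L_e(p-q)\qquad\text{for all }p\in\mathcal Q.\tag{2}$$

Take $p$ from the definition of admissibility. By convexity, the left side of (2) is at most $\langle p,\log p\rangle-\langle q,\log q\rangle\le D$. On the right, only indices with $u_e>0$ contribute. If $\sigma_e<2$, then $L_e(p-q)\ge u_e$. If $\sigma_e\ge2$, then $L_e(p-q)\ge u_e-1$ and $y_e\le2^{-m}$. Therefore
$$\sum_e(u_e/\sigma_e)^m=\sum_ey_eu_e\le D+K2^{-m}\le D+1.\tag{3}$$
Since $D+1\le2^m$, this proves (a).

Define $q',u',y'$ from $\sigma'$ in the same way. Applying (2) to both minimizers gives
$$J:=\langle\log q-\log q',\,q-q'\rangle=\sum_e(y_e-y_e')\,L_e(q-q').$$
Consider a term whose two factors are positive. Then $u_e>0$ and $u_e'-u_e=L_e(q-q')>0$. Also
$$y_e>y'_e\ge e^{-m\delta}(u'_e/u_e)^{m-1}y_e .$$
This gives both $y_e-y_e'\le m\delta y_e$ and $u'_e/u_e\le e^{2\delta}\le1+4\delta$. The term is therefore at most $4m\delta^2y_eu_e$. Symmetrically, a term with two negative factors is at most $4m\delta^2y'_eu'_e$. All other terms are nonpositive.

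By (3), $J\le8m(D+1)\delta^2$. Part (b) follows from the inequality $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. ∎

### A.3 Proof of Theorem 4.1

Write $\|\Delta\|_2=(\sum_i\Delta_i^2)^{1/2}$. If this is zero, the identity mechanism works by a union bound. Otherwise apply Lemma A.1 with $\eta=\alpha T/10$, and write $G=(G_1,\dots,G_d)$.

Let $D=d\log|\mathcal A|$, and let $m\ge2$ be the least integer with $2^m\ge\max\{(Wk^2)^d(1+1/\eta),\,D+1\}$. Put
$$B=\log\frac2\eta,\qquad r=\frac{10B\sqrt{2m(D+1)}}{\alpha\sqrt T}\,\|\Delta\|_2 .$$
We have $m,D=O(d\Lambda)$ and $B\le\Lambda$. It thus suffices to achieve distortion $5r$.

**A finite game.** By separability, there is a finite set $Z\subseteq\Theta$ such that $\Theta_0=\{\theta:\rho(\theta,Z)\le r\}$ has prior probability at least $1-\eta$. Let $\zeta(\theta)$ be a nearest point of $Z$, with ties broken in a fixed order.

The holder sees $(\zeta(\theta),G(\theta))$ and chooses $z\in Z$ with $\rho(z,\zeta(\theta))\le4r$. The attacker chooses a map $a:Z\to\mathcal A^d$ and receives
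$$\mathbb P\big(\theta\in\Theta_0\text{ and }a_i(z)\in G_i(\theta)\text{ for some }i\big).$$
Both players have finitely many pure strategies. Let $v$ be the value of the game.

Use the holder's optimal mixed strategy on $\Theta_0$, and release $\theta$ elsewhere. This mechanism has distortion at most $5r$. By Lemma A.1(b), its union risk at the reduced tolerances is at most $v+\eta$. It remains to bound $v$.

Fix an optimal mixed strategy of the attacker, and let $p(z)\in\mathcal Q$ list the laws of $a_1(z),\dots,a_d(z)$. For $\theta\in\Theta_0$, let $\tau(\theta)$ be the attacker's success probability at $\theta$, minimized over the allowed $z$. The minimax theorem and a union bound give
$$v=\mathbb E[\tau(\theta)\mathbf 1_{\Theta_0}],\qquad \sum_ip_i(z)\big(G_i(\theta)\big)\ge\tau(\theta)\quad\text{whenever }\rho(z,\zeta(\theta))\le4r.\tag{4}$$

**A stable attack.** Partition $\Theta_0$ into nonempty classes $C_e$ according to the value of $(G(\theta),\lfloor\tau(\theta)/\eta\rfloor)$. There are at most $2^m$ classes. Using any $\theta\in C_e$, define
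$$\tau_e=\eta\lfloor\tau(\theta)/\eta\rfloor,\qquad L_e(q)=\sum_iq_i(G_i(\theta)).$$
For $y\in\Theta$, set $\sigma_e(y)=\eta\exp(B\rho(y,C_e)/r)$.

We check that $\sigma(y)$ is admissible. Note that $\sigma_e(y)<2$ exactly when $\rho(y,C_e)<r$. If no class is that close, there is nothing to check. Otherwise fix $\theta_0\in\Theta_0$ with $\rho(y,\theta_0)<r$. Each class with $\sigma_e(y)<2$ contains a point $\theta$ with $\rho(y,\theta)<r$, and then $\rho(\zeta(\theta_0),\zeta(\theta))\le4r$. By (4), $p(\zeta(\theta_0))$ satisfies all the required constraints.

Let $q(y)=q^{\sigma(y)}$. By Lemma A.2(b), this is continuous in $y$. For $\theta\in C_e$ we have $\sigma_e(\theta)=\eta$, so Lemma A.2(a) gives $L_e(q(\theta))\ge\tau(\theta)-3\eta$. Hence
$$\mathbb E\sum_iq_i(\theta)\big(G_i(\theta)\big)\ge v-3\eta.\tag{5}$$

**Attacking the single-secret mechanisms.** Since $\rho(\theta,Y_i)\le\Delta_i$, Lemma A.2(b) applies to $\sigma(\theta)$ and $\sigma(Y_i)$ with $\delta=B\Delta_i/r\le1/10$. Restrict the two vectors of square roots to the coordinates $\{i\}\times G_i(\theta)$. The triangle inequality gives
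$$\sqrt{q_i(\theta)(G_i(\theta))}\le\sqrt{q_i(Y_i)(G_i(\theta))}+\frac{\alpha\sqrt T}{10}\cdot\frac{\Delta_i}{\|\Delta\|_2}.$$
Sampling from $q_i(Y_i)$ is a guess based only on $Y_i$. By Lemma A.1(a),
$$\mathbb E\sum_iq_i(Y_i)(G_i(\theta))\le T+\eta.$$
Minkowski's inequality, taken over both the randomness and the index $i$, combines with (5) to give
$$v-3\eta\le\Big(\sqrt{T+\eta}+\frac{\alpha\sqrt T}{10}\Big)^2\le T+\eta+0.3\,\alpha T.$$
Thus $v+\eta\le(1+0.8\alpha)T$. ∎

### A.4 Proof of Theorem 5.1

Let $n$ be the least positive integer with $N:=n4^n\ge d/T_0$. Then $12d\le N<8d/T_0$ and $n=\Theta(\log(d/T_0))$. Put
$$m=d/6,\qquad\mu=n^{-3},\qquad\lambda=36\alpha n^5,\qquad\Delta=3\lambda\mu,\qquad T_i=\frac{1+\lambda n^{-6}}{2N}.$$
For small enough $c$, the integer $n$ is large and $\lambda\le1$. Hence $T\in[d/(2N),d/N]\subseteq[T_0/16,T_0]$.

Call a quantity *negligible* if it is $O(e^{-an^2})$ for an absolute constant $a>0$. A negligible quantity remains so after multiplication by $N$.

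**Step 1: the matrices.** Let $V=\mathbb Z_n\times\mathbb Z_4^n$, so $|V|=N$. View $u\in\mathbb R^V$ as $n$ layers $u_t\in(\mathbb R^4)^{\otimes n}$, and write $\delta_v$ for the standard basis vectors. Let
$$H=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes2}.$$
This matrix is symmetric and orthogonal, with entries $\pm\frac12$ and trace zero. For $t\in\mathbb Z_n$, let $H_t$ apply $H$ to the $t$-th tensor factor. Define an orthogonal matrix $S$ by $(Su)_{t+1}=H_tu_t$.

The matrix $S^n$ acts as $H^{\otimes n}$ on each layer. Therefore $S^{2n}=I$, all entries of $S^n$ have absolute value at most $2^{-n}$, and $\operatorname{tr}S^k=0$ for $0<k<2n$. Define
$$A=2(I-S),\qquad P=\frac1{2n}\sum_{k=0}^{2n-1}S^k,\qquad F=\sum_{k=-n}^{n-1}\frac k{2n}S^k .$$
Telescoping gives $(I-S)F=P-S^n$. Consequently,
$$AF=FA=2(P-S^n),\qquad AP=0,\qquad\frac{\operatorname{tr}(AF)}N=\frac1n,\qquad\|F\|_{\rm op}\le\frac n2.\tag{6}$$

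Every row and column of $A$ has one entry equal to $2$, four entries equal to $\pm1$, and zeros elsewhere. Counting the entry $2$ twice, write row $e\in V$ as
$$\sum_{j\in\mathbb Z_6}s_{e,j}\,\delta_{v_{e,j}},\qquad s_{e,j}\in\{\pm1\}.$$
Each $v\in V$ occurs exactly six times among the $v_{e,j}$.

**Step 2: the prior.** Draw the following independently:

- a uniform row $e\in V$ and a uniform shift $J\in\mathbb Z_6$;
- a bit $\chi$ that equals $1$ with probability $\lambda$;
- standard Gaussian vectors $u_1,\dots,u_m\in\mathbb R^V$, now indexed by blocks.

Put $\varphi_b=\mu F^\top u_b$, and let $\bar\varphi_b$ be its entrywise clipping to $[-1,1]$. By (6), each entry of $\varphi_b$ has standard deviation at most $1/(2n^2)$. Thus the largest $L^2$ norm of an entry of $\varphi_b-\bar\varphi_b$ is negligible. Call it $\kappa$.

Given these variables, draw independent signs $\sigma_b$ with means $\chi\,\bar\varphi_b(e)$. For $(b,j)\in[m]\times\mathbb Z_6$, define a label in $V\times\{\pm1\}$ by
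$$\ell_{b,j}=\begin{cases}(v_{e,J+j},\ \sigma_bs_{e,J+j}),&\chi=1,\\[2pt](v_{e,J},\ (-1)^j\sigma_b),&\chi=0.\end{cases}$$
We call its two components the *location* and the *sign*.

Encode the $2N$ possible labels by distinct numbers in $[0,\lambda\mu/d]$, and take all tolerances smaller than half the least gap. Let $x_b=S^nAu_b$, and let $\bar x_b$ be its entrywise clipping to $[-n,n]$. The parameter is
$$\theta=\big(\bar x_1,\dots,\bar x_m,(\ell_{b,j})_{b,j}\big)\in\Theta=[-n,n]^{mN+d},$$
and the secrets are its last $d$ coordinates.

**Step 3: each secret is cheap to hide.** Fix $(b,j)$ and write $u=(u_1,\dots,u_m)$. Averaging over $e$, $J$ and $\chi$ gives
$$\mathbb P\big(\ell_{b,j}=(v,s)\mid u\big)=\frac1{2N}\Big(1+\frac{s\lambda}6(A^\top\bar\varphi_b)_v\Big)=\frac{1+s\langle t_v,u_b\rangle}{2N}+\mathrm{err}_{v,s}(u),\tag{7}$$
where
$$t_v=\frac{\lambda\mu}6FA\delta_v=\frac{\lambda\mu}3(P-S^n)\delta_v .$$
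We have $\|t_v\|_2\le\lambda\mu$. Since each row of $A$ has $\ell_1$ norm $6$, we also have $\sum_{v,s}\mathbb E|\mathrm{err}_{v,s}|\le\lambda\kappa$.

The mechanism for this secret first samples $u$ from its conditional law given $\theta$, which preserves the joint law of $(u,\theta)$. If $\ell_{b,j}=(v,s)$, it forms $y$ from $u$ by replacing $u_b$ with $u_b-st_v$. It releases the clipped vectors $S^nAy_1,\dots,S^nAy_m$, followed by $d$ zeros.

By (6), $S^nAt_v=-\frac{\lambda\mu}3A\delta_v$, which has $\ell_1$ norm $2\lambda\mu$. Clipping does not increase distances, and erasing the labels costs at most $\lambda\mu$. The distortion is therefore at most $\Delta$.

Let $\gamma$ be the standard Gaussian density on $\mathbb R^{mN}$. The main term of (7) contributes the following to the joint density of $(\ell_{b,j},y)$:
$$\frac{\gamma(y)}{2N}\exp\Big(-s\langle t_v,y_b\rangle-\tfrac12\|t_v\|_2^2\Big)\big(1+s\langle t_v,y_b\rangle+\|t_v\|_2^2\big)\le\frac{\gamma(y)}{2N}\exp\big(\tfrac12\lambda^2\mu^2\big).$$
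Here we used $1+x\le\exp(x)$. The release is a function of $y$, so the risk is at most the integral over $y$ of the maximum of the joint density over $(v,s)$. For large $n$, this is at most
$$\frac{\exp(\lambda^2n^{-6}/2)}{2N}+\lambda\kappa\le T_i .$$
Thus (1) holds.

**Step 4: a joint attack.** Consider any mechanism with distortion
$$R\le 2^nm\mu/(8n).\tag{8}$$
Let $z_1,\dots,z_m$ be the first $m$ blocks of its release. The attacker chooses $\hat u_b\in[-n,n]^V$ to minimize $\|z_b-S^nA\hat u_b\|_1$, taking the minimizer of least Euclidean norm.

We choose the guessed locations so that the $d$ success events are disjoint. Let
$$V_0=\Big\{(t,w)\in V:\ t\in\{0,2,\dots,2\lfloor n/2\rfloor-2\},\ \textstyle\sum_kw_k=0\text{ in }\mathbb Z_4\Big\}.$$
Then $|V_0|\ge N/12\ge d$. Two distinct points in the support of a row of $A$ either lie in adjacent layers, or lie in one layer and differ in a single coordinate. So each translate of $V_0$ in the group $V$ meets each row support at most once.

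The attacker fixes $d$ distinct points of $V_0$, one per secret, and translates them all by one uniform element of $V$. For a secret in block $b$ that is assigned location $v$, it guesses $(v,s)$ with probability $(1+s\hat u_b(v)/n)/2$.

All true locations lie in the support of row $e$, so at most one guess is correct. Each guessed location is uniform and independent of the data and the release. When $\chi=0$, the six signs in a block share a location and cancel. The union success probability is therefore exactly
$$\frac d{2N}+\frac1{2Nn}\sum_b\mathbb E\big[\chi\,\sigma_b\,(A\hat u_b)_e\big].\tag{9}$$

First evaluate the expectation with $u_b$ in place of $\hat u_b$. Entries of $Au_b$ have variance at most $16$, so (6) and Cauchy–Schwarz give
$$\mathbb E[\chi\sigma_b(Au_b)_e]=\lambda\,\mathbb E[\bar\varphi_b(e)(Au_b)_e]\ge\lambda\Big(\frac{\mu\operatorname{tr}(AF)}N-4\kappa\Big)=\lambda\Big(\frac\mu n-4\kappa\Big).$$

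Next, let $\mathcal E_b$ be the event that $\|u_b\|_\infty\le n$ and $\|x_b\|_\infty\le n$. Its complement has negligible probability. On $\mathcal E_b$, the vector $u_b$ is a candidate in the attacker's minimization and $x_b=\bar x_b$. Since $A=S^n(S^nA)$,
$$\|A(\hat u_b-u_b)\|_\infty\le2^{-n}\|S^nA(\hat u_b-u_b)\|_1\le2^{1-n}\|z_b-\bar x_b\|_1 .$$
The right sides sum over $b$ to at most $2^{1-n}R$.

Outside $\mathcal E_b$, use $|(A(\hat u_b-u_b))_e|\le6n+|(Au_b)_e|$. As $\chi$ is independent of $(e,u)$, this case contributes $\lambda$ times a negligible quantity for each block.

Combining these estimates with (8), the sum in (9) is at least
$$\lambda m\Big(\frac\mu n-\frac\mu{4n}-\text{negligible}\Big)\ge\frac{\lambda m\mu}{2n}.$$
For large $n$, the union risk is therefore at least
$$\frac d{2N}\Big(1+\frac{\lambda}{12n^5}\Big)=\frac d{2N}(1+3\alpha)>\frac d{2N}(1+\alpha)\Big(1+\frac{36\alpha}n\Big)=(1+\alpha)T.$$

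So any mechanism with union risk at most $(1+\alpha)T$ violates (8), and
$$\frac{\Delta_{\mathcal M}}\Delta>\frac{2^nm}{24n\lambda}=\frac{2^nd}{5184\,n^6\alpha}.$$
Finally, $2^n=\sqrt{N/n}\ge\sqrt{d/(2nT)}$ and $n=O(\log(d/T_0))$. ∎

### A.5 Proof of Theorem 6.1

Apply Lemma A.1 with $\eta=\alpha T/10$. Put $D=d\log|\mathcal A|$ and $t=\lceil100dD/(\alpha^2T)\rceil$.

A resampling step with index $i$ acts on functions by
$$K_if(\theta)=\mathbb E\big[\mathbb E[f(\theta)\mid Y_i]\,\big|\,\theta\big].$$
This operator is self-adjoint in $L^2(\pi)$. The chain $(X_s)$ has kernel $\frac1d\sum_iK_i$, so it is stationary and reversible. Each step moves by at most $2\Delta$ almost surely.

**Privacy of $X_S$.** Fix an attack $a:\Theta\to\mathcal A^d$, and let $q_j^s(x)$ be the law of $a_j(X_s)$ given $X_0=x$. Then $q_j^{s+1}=\frac1d\sum_iK_iq_j^s$. Write $\mathsf H$ for Shannon entropy, and set
$$h_s=\sum_j\mathbb E\,\mathsf H(q^s_j(\theta))\in[0,D],\qquad\bar q^{\,s}_{ij}=\mathbb E[q_j^s(\theta)\mid Y_i].$$
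By concavity,
$$h_{s+1}\ge\frac1d\sum_{i,j}\mathbb E\,\mathsf H(\bar q^{\,s}_{ij})=h_s+\frac1d\sum_{i,j}\mathbb E\,\mathrm{KL}\big(q_j^s(\theta)\,\|\,\bar q^{\,s}_{ij}\big).$$
Keep the terms with $j=i$, use $\mathrm{KL}(p\|q)\ge\|\sqrt p-\sqrt q\|_2^2$, and sum over $s$:
$$\frac1t\sum_{s<t}\sum_i\mathbb E\Big\|\sqrt{q_i^s(\theta)}-\sqrt{\bar q^{\,s}_{ii}}\Big\|_2^2\le\frac{dD}t\le\frac{\alpha^2T}{100}.$$

For each $s$, Lemma A.1(a) gives $\sum_i\mathbb E\,\bar q^{\,s}_{ii}(G_i(\theta))\le T+\eta$. By a union bound and Minkowski's inequality, the attack succeeds on $X_S$ with probability at most
$$\frac1t\sum_{s<t}\sum_i\mathbb E\,q_i^s(\theta)(G_i(\theta))\le\Big(\sqrt{T+\eta}+\frac{\alpha\sqrt T}{10}\Big)^2\le\Big(1+\frac\alpha2\Big)T.$$
The release differs from $X_S$ only when $\rho(X_0,X_S)>R$. By Lemma A.1(b), it suffices to show that this event has probability at most $\alpha T/2$. In case 1 its probability is zero.

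**Displacement in case 2.** We follow the doubling argument of [9]. For a fixed distribution $\nu$ and i.i.d. random distributions $\omega,\omega'$,
$$\mathbb E\,\mathfrak D(\omega\|\omega')^2\le2\,\mathbb E\,\mathfrak D(\omega\|\nu)^2.\tag{10}$$
To see this, draw $\xi\sim\nu$ independently of $\omega,\omega'$. Extend it conditionally independently to $U\sim\omega$ and $U'\sim\omega'$, using measurably chosen optimal couplings. Given $\xi$, the variables $U,U'$ are i.i.d., so
$$\mathbb E\|U-U'\|_2^2=2\,\mathbb E\|U-\xi\|_2^2-2\,\mathbb E\big\|\mathbb E[U-\xi\mid\xi]\big\|_2^2 .$$
This implies (10).

Let $E_s=\mathbb E\rho(X_0,X_s)^2$. By reversibility, $X_0$ and $X_{2s}$ are i.i.d. given $X_s$, so (10) gives $E_{2s}\le2E_s$. Hence $E_{2^j}\le4\Delta^22^j$. Expanding $s$ in binary and using stationarity and Minkowski's inequality,
$$E_s\le4\Delta^2\Big(\sum_{j\ge0:\,2^j\le s}2^{j/2}\Big)^2\le48s\Delta^2 .$$
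Markov's inequality now gives $\mathbb P(\rho(X_0,X_S)>R)\le48t\Delta^2/R^2<\alpha T/2$. If $\Delta=0$, the chain never moves and this probability is zero. ∎

### A.6 Proof of Proposition 6.2

Take the instance on $\Theta=[-n,n]^Q$ from App. A.4, and let $R_0$ be its distortion lower bound. We use the standard embedding of the square root of the $\ell_1$ metric into Euclidean space, in discretized form.

Divide $[-n,n]$ into intervals $I_k$ of equal length $h\le R_0/(4Q)$. Map each coordinate $x$ to the vector $\big(h^{-1/2}\,|[-n,x]\cap I_k|\big)_k$, and concatenate these vectors to obtain $\Phi(\theta)$. An interval covers at most two of the $I_k$ partially, so
$$\|\theta-\theta'\|_1-2Qh\le\|\Phi(\theta)-\Phi(\theta')\|_2^2\le\|\theta-\theta'\|_1 .$$

Let the data distribution be $\mathcal N(\Phi(\theta),I)$. The Wasserstein-2 distance between two such Gaussians is the Euclidean distance between their means. Each secret is an affine function of the mean, and the single-secret mechanisms now have distortion at most $\sqrt\Delta$.

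Suppose a mechanism has Wasserstein-2 distortion $R$ and union risk at most $(1+\alpha)T$. Replace its output by a nearest Gaussian of the form $\mathcal N(\Phi(\theta'),I)$ with $\theta'\in\Theta$. This does not increase the risk and at most doubles the distortion. The resulting mechanism on $\Theta$ has $\ell_1$ distortion at most $4R^2+R_0/2$. By Theorem 5.1, $R^2\ge R_0/8$. The price is therefore at least $\sqrt{R_0/(8\Delta)}$, which is the stated bound. ∎
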